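# Strategy-proof Budgeting with Income Effects: One Public Good versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a large community can choose its public spending and its tax by a mechanism that is exactly strategy-proof and nearly Pareto efficient, if utilities are not quasi-linear. For one public good, we give a deterministic mechanism with vanishing side payments that is strategy-proof for all smooth normal preferences. Its per-capita inefficiency vanishes when marginal rates of substitution and their derivatives are uniformly bounded.

For two or more public goods, we characterize the regular domains of concave utilities on which a strategy-proof, possibly randomized, mechanism can have vanishing side payments and vanishing inefficiency. This is possible if and only if all agents' marginal utilities of money are proportional along the efficient budgets.

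For Cobb–Douglas agents with two privately known wealth levels, allowing side payments that do not vanish does not help. With at least two public goods, every feasible strategy-proof mechanism with payments in a fixed compact range wastes a constant amount per capita in the worst case, however large the population.

## 1 Introduction

A community of $n$ agents has to choose per-capita expenditures $y=(y_1,\dots,y_m)$ on $m$ public goods. A uniform tax $t(y)$ covers the cost, and a mechanism may add individual side payments $P_i$ to induce truthful reports. There are *income effects*: an agent's willingness to pay for a public good depends on how much she already pays.

Table 1 gives an example. An agent with tastes $a$ and wealth $w$ who pays $\tau$ has utility $a_1\ln y_1+a_2\ln y_2+\ln(w-\tau)$. The budget $y=(23,37)$, with tax $60$, is Pareto efficient because the average marginal willingness to pay (WTP) for each good equals its cost.

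| | Wealth | Tastes | WTP, education | WTP, parks |
|---|---|---|---|---|
| Poorer half | 140 | (0.3, 0.1) | 24/23 | 8/37 |
| Richer half | 280 | (0.1, 0.3) | 22/23 | 66/37 |

*Table 1. A population at its efficient uniform-tax budget.*

### 1.1 Motivation and Main Results

With quasi-linear utilities, the VCG mechanism [8, 12] selects the efficient budget in dominant strategies. Tideman and Tullock [24] argued that its payments are negligible in large electorates. Groves and Ledyard [13] listed income effects among its limitations.

Wagner and Meir [25] bring these two themes together. They adapt VCG to utilities $\sum_j\alpha_{i,j}\theta_j(y_j)-\alpha_{i,f}f(\tau)$ and give conditions under which the side payments vanish.¹ Their function $f$ is nonlinear, but it is known and common to all agents.

One might expect this restriction to stop mattering in a large population. Side payments are tiny, each agent barely moves the budget, and every smooth utility is quasi-linear to first order. We show that this expectation is right for one public good and wrong for two.

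Table 1 illustrates the obstacle. Under the efficient rule, an agent who reports a stronger taste for parks raises the tax, which lowers everyone's demand for education. A stronger reported taste for education likewise reduces parks. Measured in $\ln y$, these two cross effects stand in the ratio $37:23$, whereas truthfulness requires them to be equal. For one agent the discrepancy has order $1/n$. Summed over agents, it becomes a constraint on the limiting budget rule that approximation cannot remove.

**Contribution and paper structure.** We measure inefficiency by the money per capita that could be saved without hurting anyone. Sections 2 and 3 give the model. Our results are as follows.

- **One good (Theorem 4.5).** A deterministic, anonymous mechanism that runs no deficit is strategy-proof on all smooth normal preferences. Its side payments are $O(\log n/\sqrt n)$. So is its inefficiency, when marginal rates of substitution and their derivatives are bounded. With known bounds and uniformly diminishing returns, both rates improve to $O(1/n)$.
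- **Several goods (Theorem 5.8).** Consider a domain of smooth concave utilities with uniform bounds, locally variable tastes, and a unique regular efficient uniform-tax budget for each population. Strategy-proofness, vanishing side payments and asymptotic efficiency are compatible exactly when marginal utilities of money are proportional across types. Randomized mechanisms are allowed. For additive utilities, this makes a common $f$ necessary, up to scale, on the relevant range of taxes.
- **Non-vanishing payments (Theorem 6.1).** For Cobb–Douglas utilities with two private wealth levels and $m\ge2$, the impossibility covers all feasible mechanisms with payments in a fixed compact range below the lower wealth. They may be randomized, discontinuous and non-anonymous, and may share costs unequally.

Appendix B extends the characterization to unequal tax weights on observable groups. There it requires the tax to follow Borch's rule for efficient risk sharing.

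¹ As printed, the payment in [25] divides by the coefficient $\alpha_{i,f}$ that agent $i$ reports. The identity behind its incentive proof therefore requires that coefficient to be truthful. Rescaling all types to $\alpha_{i,f}=1$ removes the difficulty, and we have that version in mind. None of our proofs relies on [25].

### 1.2 Modeling Approaches to Large Economies

**Approximate incentives.** In a continuum economy no individual affects the public decision [15], and strategy-proofness in the large [1] tolerates vanishing gains from lying. With public goods, however, an agent's entire influence on the decision vanishes too. We therefore keep incentives exact.

**Approximate efficiency.** Exact efficiency conflicts with strategy-proofness even on small or quasi-linear domains [17, 23]. Such results allow the inefficiency to disappear as $n$ grows, and in quasi-linear models it does [11]. See [14] for recent worst-case guarantees. For exchange economies, large-population results in both directions appear in [3, 9]. We know of no earlier lower bound on per-capita Pareto inefficiency caused by income effects in a large public-goods economy. Our bounds use no participation constraints.

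### 1.3 Further related literature

The closest work is by Ma, Meir and Parkes [19]. They identify the *parallel* domain as the maximal domain for deterministic VCG-like social choice, and observe that two alternatives pose no difficulty. Their impossibility theorems use unrestricted willingness to pay. They do not cover concave domains or randomized mechanisms.

Bergstrom and Cornes [4] study utilities $A(y)x_i+B_i(y)$, where $x_i$ is private consumption. Like the model of [25], this class satisfies our proportionality condition. Hashimoto and Saitoh [16] extend the pivotal mechanism beyond quasi-linearity with a partial notion of efficiency.

We borrow several tools. Voting on successive increments goes back to Bowen [6], and cyclic monotonicity in mechanism design to Rochet [20]. Jehiel and Moldovanu [18] used an integrability obstruction to rule out efficiency with interdependent values. Paying in lottery tickets is familiar from Roth and Malouf [21], and Baisa [2] uses randomization to handle income effects in auctions.

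## 2 Model and Preliminaries

A budget is a point $y$ of a convex set $Y\subset\mathbb R^m_+$ with nonempty interior. Its uniform tax is $t(y)=\sum_jy_j-b_0$, where $b_0$ is external funding per capita. Agent $i$ pays a total of
$$\tau_i=t(y)+P_i\in T,$$
where the interval $T$ contains $t(Y)$ in its interior. An outcome is *feasible* if $\sum_iP_i\ge0$. Except in Section 6, $Y$ is a compact box and $T$ is compact.

### 2.1 Preferences

A *type* is a $C^2$ function $u:Y\times T\to\mathbb R$ with $\partial_\tau u<0$. Agents evaluate lotteries by expected utility. The vector of marginal rates of substitution is $\mu_u=\nabla_yu/(-\partial_\tau u)$.

Under the uniform tax, an agent's valuation, marginal utility of money and net marginal willingness to pay are
$$v_u(y)=u(y,t(y)),\qquad \lambda_u(y)=-\partial_\tau u(y,t(y)),\qquad s_u(y)=\frac{\nabla v_u(y)}{\lambda_u(y)}.$$
Thus $s_u(y)=\mu_u(y,t(y))-\mathbf 1$. We write $v_i$ for $v_{u_i}$, and similarly for the other quantities.

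A *population* $\nu$ is a finitely supported distribution over types. Put $S_\nu=\int s_u\,d\nu$. The equation $S_\nu(y)=0$ is Samuelson's efficiency condition [22].

**Example 2.1 (Running example).** Let $b_0=0$ and $u=\sum_ja_j\ln y_j+\ln(w-\tau)$. With bars denoting population averages,
$$S_\nu(y)_j=\frac{\overline{aw}_j-\bar a_j\,t(y)}{y_j}-1 .$$
Hence $S_\nu(y)=0$ exactly when $(\mathrm{Id}+\bar a\mathbf 1^\top)y=\overline{aw}$.

## 3 Mechanisms

A mechanism on a domain $\mathcal U$ maps each profile in $\mathcal U^n$ to a lottery over outcomes. It is feasible if its outcome is always feasible. It is *strategy-proof*, or *DSIC*, if truthful reporting maximizes each agent's expected utility whatever the others report.

**Definition 3.1 (Loss).** If the agents obtain expected utilities $U_1,\dots,U_n$, then
$$\mathrm{Loss}=\sup\Big\{\frac1n\sum_i\big(\tau_i'-t(y')\big):\ y'\in Y,\ \tau_i'\in T,\ u_i(y',\tau_i')\ge U_i\ \ \forall i\Big\}.$$

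This is Allais's distributable surplus, per capita. It requires no interpersonal comparison of utilities. For a lottery, it includes the cost of the risk imposed on the agents.

A sequence of mechanisms is *asymptotically efficient* if its loss tends to zero uniformly over profiles. It has *vanishing payments* if $\max_i|P_i|\to0$ uniformly over profiles and realizations.

## 4 One Public Good

In this section $m=1$ and $Y=[\underline y,\bar y]$. We divide $Y$ into steps and hold a pivotal vote on each. The steps are large enough that no agent can affect two votes, so each agent faces at most a binary choice.

**Definition 4.1.** A type is *normal* if $\mu_u$ is positive and nonincreasing in both $y$ and $\tau$. Let $\mathcal N$ be the set of normal types. For $B\ge1$, let $\mathcal N_B$ consist of those with $\mu_u\le B$ and $|\partial_y\mu_u|,|\partial_\tau\mu_u|\le B$.

This is the usual requirement that neither the public nor the private good be inferior. Separability is not assumed.

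Extend $\mu_u$ to $Y\times\mathbb R$ by projecting $\tau$ onto $T$. The indifference curve through $(y,\tau)$ solves $\phi'(z)=\mu_u(z,\phi(z))$ with $\phi(y)=\tau$. Since $u$ increases in $y$ and decreases in $\tau$, a point $(y',\tau')\in Y\times T$ is weakly preferred to $(y,\tau)$ exactly when $\tau'\le\phi(y')$.

Normality makes $\phi$ increasing and concave, so it lies below its tangent at $y$. Every deterministic outcome therefore satisfies
$$\mathrm{Loss}\le\frac1n\sum_iP_i+\max_{y'\in Y}(\bar\mu-1)(y'-y),\qquad \bar\mu:=\frac1n\sum_i\mu_i(y,\tau_i).\tag{1}$$

### 4.1 Bids

Fix a number of steps $H$, a cap $L\ge1$ and a drift $\beta\ge0$. Put
$$\eta=(\bar y-\underline y)/H,\qquad z_h=\underline y+h\eta,\qquad \pi_h=t(z_h)+\eta.$$
For $0\le h<H$, let $\psi_{i,h}$ solve $\psi'(x)=\mu_i(z_h+x,\pi_h+\psi(x))$ with $\psi(0)=0$. Agent $i$'s *bid* for step $h$ is
$$b_i(h)=\min\{\psi_{i,h}(\eta),L\eta\}.$$
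It is her capped willingness to pay for a move to $z_{h+1}$, starting from $(z_h,\pi_h)$.

**Lemma 4.2.** For a normal type, $b_i(h)$ is nonincreasing in $h$. If also $u_i\in\mathcal N_B$, $\partial_y\mu_i\le-\gamma$, $B\le L$ and $B\eta\le1$, then $b_i(h)-b_i(h+1)\ge\gamma\eta^2/2$.

*Proof.* Every normal type belongs to some $\mathcal N_B$ and satisfies the derivative condition with $\gamma=0$. The difference $d=\psi_{i,h}-\psi_{i,h+1}$ satisfies $d(0)=0$ and $d'\ge\gamma\eta-B|d|$. Hence $d\ge0$, which proves the first claim.

Integrating gives $d(\eta)\ge\gamma\eta(1-e^{-B\eta})/B$. This is at least $\gamma\eta^2/2$ when $B\eta\le1$, and the cap does not bind when $B\le L$. ∎

### 4.2 Definition of the mechanism

**Definition 4.3 (Ladder mechanism).** Step $h$ *passes* if $\sum_ib_i(h)>n\eta+h\beta$. By Lemma 4.2, the passing steps are $0,\dots,h^*-1$ for some $h^*$. The budget is $z_{h^*}$.

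Agent $i$'s threshold at step $h$ is
$$\xi_i(h)=n\eta+h\beta-\sum_{k\ne i}b_k(h).$$
The step is *open for $i$* if $0\le\xi_i(h)<L\eta$. If $h^*\ge1$ and step $h^*-1$ is open for $i$, she pays $\pi_{h^*-1}+\xi_i(h^*-1)$. Otherwise she pays $\pi_{h^*}$.

The side payment is $\xi_i(h^*-1)$ in the first case and $\eta$ in the second. Thus $0\le P_i\le L\eta$, and the mechanism is feasible. Total payments lie in $T$ once $L\eta$ is small.

### 4.3 Incentive Compatibility and Efficiency

**Lemma 4.4.** Suppose that $\xi_i(h+1)-\xi_i(h)\ge L\eta$ for all $i$, all $h$ and all profiles in a domain of normal types. Then the Ladder mechanism is DSIC on that domain.

*Proof.* Fix the others' reports. Step $h$ passes exactly when $b_i(h)>\xi_i(h)$, so $i$ can affect only open steps. If none is open, her outcome is fixed.

If step $h$ is open, all earlier thresholds are negative and all later ones are at least $L\eta$. Any report then gives her one of
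$$(z_h,\pi_h)\qquad\text{and}\qquad(z_{h+1},\pi_h+\xi_i(h)).$$
Since $\xi_i(h)<L\eta$, a truthful report gives the second exactly when $\psi_{i,h}(\eta)>\xi_i(h)$. That is exactly when she strictly prefers it. ∎

**Theorem 4.5.** For all large $n$, the following hold.

1. With $H=\lceil\sqrt n\rceil$, $L=\ln n$ and $\beta=L\eta$, the Ladder mechanism is DSIC on all of $\mathcal N$, and its side payments are $O(\log n/\sqrt n)$. For every fixed $B$, its loss is $O(\log n/\sqrt n)$ uniformly on $\mathcal N_B^n$.
2. Given $B$ and $\gamma>0$, there are parameters for which it is DSIC on $\{u\in\mathcal N_B:\partial_y\mu_u\le-\gamma\}$, with side payments and loss $O(1/n)$.

*Proof.* In (1), thresholds rise by at least $\beta=L\eta$ per step. In (2), take $L=B$, $\beta=0$ and $H=\lfloor\gamma(n-1)(\bar y-\underline y)/(2B)\rfloor$. Thresholds then rise by at least $(n-1)\gamma\eta^2/2\ge B\eta$. Lemma 4.4 gives DSIC in both cases.

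For the loss we may assume $L\ge B$. If step $h$ is adjacent to the chosen budget $y$, then $b_i(h)/\eta$ is an average of $\mu_i$ over points within $O(L\eta)$ of $(y,\tau_i)$. Therefore
$$\frac1{n\eta}\sum_ib_i(h)=\bar\mu+O(BL\eta).$$
If $y<\bar y$, step $h^*$ failed, so $\bar\mu-1\le H\beta/(n\eta)+O(BL\eta)$. If $y>\underline y$, step $h^*-1$ passed, so $\bar\mu-1\ge-O(BL\eta)$. By inequality (1), the loss is $O\big(BL\eta+H\beta/(n\eta)\big)$, which gives both rates. ∎

**Exact budget balance.** The sampling device of [11] removes the surplus at the cost of anonymity. Set aside $\lceil n\sqrt{L\eta}\rceil$ agents, run the mechanism on the rest, and divide the surplus among those set aside. Their reports are ignored, so DSIC is preserved. Each receives $O(\sqrt{L\eta})$, and the bound (1) still tends to zero.

## 5 Several Public Goods

We now let $m\ge2$ and make three assumptions on the domain $\mathcal U$.

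**Assumption 1 (Concavity and bounds).** Each $u\in\mathcal U$ is concave, and $v_u$ is strictly concave. For a constant $B$, all first and second derivatives of all types are bounded by $B$, and $-\partial_\tau u\ge1/B$.

**Assumption 2 (Variable tastes).** There is a $C^2$ map $\theta:Y\to\mathbb R^m$ with nonsingular derivative such that, for each $u\in\mathcal U$, we have $u+a\cdot\theta\in\mathcal U$ for all sufficiently small $a\in\mathbb R^m$.

We call $u+a\cdot\theta$ a *variant* of $u$. It has the same $\lambda_u$, and
$$s_{u+a\cdot\theta}=s_u+(D\theta)^\top a/\lambda_u.\tag{2}$$

**Assumption 3 (Regular optimum).** For each population $\nu$, exactly one $y\in Y$ satisfies $S_\nu(y)\cdot(y'-y)\le0$ for all $y'\in Y$. This point, $g(\nu)$, is interior, and $J_\nu:=DS_\nu(g(\nu))$ is nonsingular.

Assumption 3 is the analogue of the regular unique maximum in [25]. Let $Y^*$ be the set of all optima $g(\nu)$. Populations on a finite set $K$ form a simplex of weight vectors $p$. By uniqueness and the implicit function theorem, $g$ is $C^1$ on this simplex, with
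$$(\partial_k-\partial_l)g(p)=-J_p^{-1}(s_k-s_l)(g(p)).\tag{3}$$

**Definition 5.1.** The domain has a *common value of money* if $\lambda_u/\lambda_{u'}$ is constant on $Y^*$ for all $u,u'\in\mathcal U$.

### 5.1 A constraint that survives the limit

For a mechanism on a finite domain $K$, let $Q_n(\vec u)$ be the expected value of $\theta(y)$ at the profile $\vec u$. Let $F_n(p)$ be the expectation of $Q_n$ when types are drawn independently from $p$.

**Lemma 5.2.** Suppose Assumptions 2 and 3 hold and $J_\nu$ is not symmetric. Fix any $u\in\mathcal U$. There is a finite set $K_0$, consisting of the support of $\nu$ and variants of $u$, with the following property.

For every finite $K$ with $K_0\subseteq K\subset\mathcal U$, no sequence of DSIC mechanisms on $K$, along any infinite set of $n$, has uniformly bounded $Q_n$ and satisfies
$$F_n(p)\to\theta(g(p))\quad\text{for every }p\text{ of full support.}\tag{4}$$

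*Proof.* For a population $p$, put $M_p=-D\theta\,J_p^{-1}(D\theta)^\top$, evaluated at $g(p)$. The matrix $M=M_\nu$ is not symmetric, so $M_{jl}>M_{lj}$ for some $j,l$.

Consider the circle $a(\varphi)=\epsilon(e_j\cos\varphi+e_l\sin\varphi)$, with $\epsilon$ small enough for Assumption 2. Then
$$\int_0^{2\pi}a(\varphi)\cdot Ma'(\varphi)\,d\varphi=\pi\epsilon^2(M_{jl}-M_{lj})>0.$$
A fine subdivision gives points $a^1,\dots,a^N$, with $a^{N+1}=a^1$, such that
$$\sum_{h=1}^Na^h\cdot M_\nu(a^h-a^{h+1})<0.\tag{5}$$
Let $k_h=u+a^h\cdot\theta$, and let $K_0$ consist of these types and the support of $\nu$.

Take a DSIC mechanism on $K$, and fix $i$ and $\vec u_{-i}$. Add up the constraints saying that type $k_h$ does not gain by reporting $k_{h+1}$. The expected values of $u$ cancel around the cycle, leaving
$$\sum_ha^h\cdot\big(Q_n(k_h,\vec u_{-i})-Q_n(k_{h+1},\vec u_{-i})\big)\ge0.$$
Now $F_n(p)=\sum_{\vec u}Q_n(\vec u)\prod_ip_{u_i}$, so $\partial_kF_n(p)=\sum_i\mathbb E\,Q_n(k,\vec u_{-i})$. Averaging over $\vec u_{-i}$ and summing over $i$ gives
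$$\sum_ha^h\cdot(\partial_{k_h}-\partial_{k_{h+1}})F_n(p)\ge0.\tag{6}$$

The differential operator in (6) is tangent to the simplex, and its coefficients depend on neither $p$ nor $n$. Multiply (6) by a nonnegative smooth function compactly supported in the interior of the simplex, and integrate by parts. If (4) holds, bounded convergence gives the same integrated inequality for $\theta\circ g$.

Since $\theta\circ g$ is $C^1$, it satisfies (6) pointwise. By (2) and (3), this reads
$$\frac1{\lambda_u(g(p))}\sum_ha^h\cdot M_p(a^h-a^{h+1})\ge0.$$
Letting $p\to\nu$ contradicts (5). ∎

This proof uses neither Assumption 1 nor the compactness of $Y$ and $T$.

**Example 5.3 (Running example, cont.).** Here $\theta(y)=(\ln y_j)_j$, and at $y=g(\nu)$,
$$J_\nu=-\mathrm{diag}(1/y)\,(\mathrm{Id}+\bar a\mathbf 1^\top).$$
This matrix is symmetric exactly when $y$ is parallel to $\bar a$, or equivalently when $\overline{aw}$ is parallel to $\bar a$. That always holds if wealth is common. It fails for two groups with different wealth and non-parallel tastes.

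The next lemma connects efficiency to (4). Its proof is in Appendix A.

**Lemma 5.4.** Under Assumptions 1–3, let $K\subset\mathcal U$ be finite. Every asymptotically efficient sequence of mechanisms on $K$ with vanishing payments, along any infinite set of $n$, satisfies (4).

We now determine when all the Jacobians can be symmetric.

**Lemma 5.5.** Under Assumptions 2 and 3, if $m\ge2$ and every $J_\nu$ is symmetric, then the domain has a common value of money.

*Proof.* Put $r_u=\nabla\ln\lambda_u$ and $x\wedge z=xz^\top-zx^\top$. Since $Ds_u=\nabla^2v_u/\lambda_u-s_ur_u^\top$,
$$J_\nu-J_\nu^\top=-\int s_u\wedge r_u\,d\nu\quad\text{at }g(\nu).\tag{7}$$
Fix $y=g(\nu)$, a type $u_0$ in the support of $\nu$, and any $u\in\mathcal U$. By (2), passing to a variant moves $s(y)$ by any small vector and leaves $r(y)$ unchanged.

Move a small mass from an atom of $\nu$ to $u$. Then restore $S(y)=0$ by replacing $u_0$ with a variant. The new population has optimum $y$, and gives masses $p,p_0>0$ to $u$ and to that variant.

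Next, shift the vectors $s(y)$ of these two atoms by $d/p$ and $-d/p_0$. The optimum remains $y$, while (7) changes by $-d\wedge(r_u(y)-r_{u_0}(y))$. This must vanish for every small $d$. As $m\ge2$, we get $r_u(y)=r_{u_0}(y)$.

Thus $\nabla\ln(\lambda_u/\lambda_{u'})=0$ on $Y^*$ for all $u,u'$. Any two points $g(\nu)$ and $g(\nu')$ are joined within $Y^*$ by the $C^1$ path $x\mapsto g((1-x)\nu+x\nu')$. The ratio is therefore constant. ∎

### 5.2 Lottery VCG

For the converse, we charge VCG prices through the probability of paying a fixed fee. Expected utility is linear in that probability.

**Definition 5.6 (Lottery VCG).** Fix $y_0\in Y^*$, and let $t_0=t(y_0)$ and $\delta=n^{-1/4}$. From the reports, compute
$$\kappa_i=\frac{u_i(y_0,t_0)-u_i(y_0,t_0+\delta)}{\delta},\qquad W(y)=\sum_i\frac{v_i(y)}{\kappa_i}-\frac{n\delta}2|y|^2.$$
Let $y^*$ maximize $W$. Put $W_{-i}=W-v_i/\kappa_i$ and $p_i^{\rm VCG}=\max W_{-i}-W_{-i}(y^*)$.

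- With probability $1-\delta$, choose $y^*$ and charge no side payments.
- With probability $\delta$, choose $y_0$. In this event, set $P_i=\delta$ with probability $(1-\delta)p_i^{\rm VCG}/\delta^2$, and $P_i=0$ otherwise.

**Proposition 5.7.** Under Assumptions 1–3, Lottery VCG is well defined, feasible and DSIC for all large $n$. If the domain has a common value of money, its loss is $O(n^{-1/4})$.

*Proof.* The functions $v_i/\kappa_i$ share a Lipschitz constant $C$. Let $y_{-i}$ maximize $W_{-i}$. Strong concavity and the optimality of $y^*$ give
$$\tfrac{n\delta}2|y^*-y_{-i}|^2\le p_i^{\rm VCG}\le C|y^*-y_{-i}|.$$
Hence $p_i^{\rm VCG}\le2C^2/(n\delta)=2C^2\delta^3$, and the probabilities are valid for large $n$. Side payments are nonnegative, so the mechanism is feasible.

Whatever agent $i$ reports, her expected utility in terms of her *true* $v_i$ and $\kappa_i$ is
$$U_i=(1-\delta)\,\kappa_i\Big(\frac{v_i(y^*)}{\kappa_i}+W_{-i}(y^*)-\max W_{-i}\Big)+\delta v_i(y_0).$$
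Her report enters only through $y^*$, and the truthful report maximizes the bracket. This proves DSIC.

Let $g$ be the optimum of the profile's empirical population. We have $U_i=v_i(y^*)+O(\delta)$ and $W(y^*)\ge W(g)$. It follows that $\sum_i(U_i-v_i(g))/\kappa_i\ge-O(n\delta)$.

A common value of money gives $\kappa_i=\lambda_i(y_0)+O(\delta)=\rho\lambda_i(g)+O(\delta)$, where $\rho\in[B^{-2},B^2]$ does not depend on $i$. Therefore
$$\sum_i\frac{U_i-v_i(g)}{\lambda_i(g)}\ge-O(n\delta).$$
If $u_i(y',\tau_i')\ge U_i$, concavity at $(g,t(g))$ gives
$$\tau_i'-t(y')\le s_i(g)\cdot(y'-g)-\frac{U_i-v_i(g)}{\lambda_i(g)}.\tag{8}$$
Averaging (8) and using $\sum_is_i(g)=0$ bounds the loss by $O(\delta)$. ∎

### 5.3 The characterization

**Theorem 5.8.** Let $m\ge2$ and let $\mathcal U$ satisfy Assumptions 1–3. The following are equivalent.

1. There is an asymptotically efficient sequence of feasible DSIC mechanisms on $\mathcal U$ with vanishing payments.
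2. Every $J_\nu$ is symmetric.
3. The domain has a common value of money.

If these conditions fail, there are a finite $K\subset\mathcal U$ and $c>0$ with the following property. For all large $n$, every feasible DSIC mechanism on $K$ has a profile at which either the loss exceeds $c$, or some $|P_i|$ exceeds $c$ with positive probability.

*Proof.* Lemma 5.5 gives (2)⇒(3), and Proposition 5.7 gives (3)⇒(1).

Suppose (2) fails, and take $K=K_0$ from Lemma 5.2. If no $c$ had the stated property, there would be DSIC mechanisms on $K$, along an infinite set of $n$, with vanishing loss and payments. Their $Q_n$ are bounded because $Y$ is compact. Lemma 5.4 then contradicts Lemma 5.2. This proves the last assertion, and with it (1)⇒(2). ∎

We apply the theorem to additive utilities, allowing agents to differ in $f$. We take $f$ convex, as in standard consumer theory, whereas [25] uses a prospect-theoretic shape.

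**Corollary 5.9.** Let $m\ge2$, and let $\mathcal U$ consist of the utilities $\sum_ja_j\theta_j(y_j)-f(\tau)$ with $a\in A$ and $f\in\mathcal F$. Assume that:

- $A\subset\mathbb R^m_{++}$ is open and bounded, and each $\theta_j$ is $C^2$ with $\theta_j'>0>\theta_j''$;
- each $f\in\mathcal F$ is $C^2$, with $1/B\le f'\le B$ and $0\le f''\le B$;
- every type has $s_{u,j}>0$ on the lower $j$-face of $Y$ and $s_{u,j}<0$ on the upper one.

Then condition (1) of Theorem 5.8 holds if and only if all members of $\mathcal F$ agree on $t(Y^*)$ up to positive affine transformations.

Appendix A verifies the assumptions of the theorem in this case.

**Weaker incentive requirements.** The negative part of Theorem 5.8 uses incentives only to derive (6). It therefore holds even if each agent's $f$ is public, and even if the mechanism need only be Bayesian incentive compatible under every i.i.d. prior. It also holds if lying may gain $o(1/n)$, since the resulting error in (6) tends to zero.

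## 6 Non-Vanishing Payments

Theorem 5.8 leaves open whether unequal cost sharing, chosen in response to the reports, could restore efficiency. We rule this out for the running example.

Fix wealth levels $0<w_1<w_2$, and call the corresponding types *poor* and *rich*. Let $b_0=0$, $T=(-\infty,w_1)$ and $Y=\{y\in\mathbb R^m_{++}:\sum_jy_j<w_1\}$. Let $I\subset T$ be any compact interval with $0$ in its interior. The domain $\mathcal U_I$ consists of the utilities
$$\sum_ja_j\ln y_j+\ln(w-\tau),\qquad w\in\{w_1,w_2\},\quad a\in\mathbb R^m_{++},\quad w_2\sum_ja_j<\max I.$$

By Examples 2.1 and 5.3, Assumptions 2 and 3 hold and $t(g(\nu))\in I$. By (8), every profile has a zero-loss outcome with payments in $I$. The restriction to $I$ is thus not itself a source of inefficiency.

**Theorem 6.1.** For $m\ge2$, there are a finite $K\subset\mathcal U_I$ and $c>0$ such that, for all large $n$, every feasible DSIC mechanism on $K$ whose total payments $\tau_i$ lie in $I$ has loss at least $c$ at some profile.

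*Proof.* Put $R=(w_2-\max I)/(w_1-\max I)$. Choose one rich type, with taste $a^*$ so small that $Ra^*$ is also an admissible taste. Choose a poor type whose taste is not parallel to $a^*$. Their equal mixture has a non-symmetric Jacobian by Example 5.3.

Obtain $K_0$ from Lemma 5.2, using variants of the poor type. Form $K$ by adding finitely many poor types, so that the segment $\{\rho a^*:1\le\rho\le R\}$ lies in the interior of the convex hull of the poor tastes.

Suppose that, along an infinite set of $n$, mechanisms as in the statement have worst-case loss $\varepsilon_n\to0$. We show that $Q_n=\mathbb E\ln y$ is bounded and satisfies (4), contradicting Lemma 5.2.

**Step 1: consequences of small loss.** Fix a profile. The vector $Q_n$ is finite for large $n$, since otherwise all utilities are $-\infty$ and the loss is $w_1$. Put
$$\hat y=e^{Q_n},\qquad c_i=\exp\mathbb E\ln(w_i-\tau_i),\qquad\bar\tau_i=\mathbb E\tau_i,$$
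where exponentials are coordinatewise and, in sums over agents, $w_i$ is agent $i$'s wealth.

For $h\in\mathbb R^m$ in a fixed small ball, the budget $(\hat y_je^{h_j})_j$ lies in $Y$ and the payments $w_i-c_ie^{-a_i\cdot h}$ lie in $T$. They give every agent her utility under the mechanism. Hence
$$\Phi(h):=\frac1n\sum_i\big(w_i-c_ie^{-a_i\cdot h}\big)-\sum_j\hat y_je^{h_j}\le\varepsilon_n.$$
At the origin,
$$\Phi(0)=\frac1n\sum_i(w_i-\bar\tau_i-c_i)+\Big(\frac1n\sum_i\bar\tau_i-\mathbf 1\cdot\hat y\Big).$$
Each summand and the last bracket are nonnegative, by Jensen's inequality and feasibility. The Hessian of $\Phi$ is uniformly bounded on the ball, so $\nabla\Phi(0)=O(\sqrt{\varepsilon_n})$. Uniformly over profiles, we obtain
$$\frac1n\sum_i(w_i-\bar\tau_i-c_i)\to0,\tag{9}$$
$$\frac1n\sum_i\bar\tau_i=\mathbf 1\cdot\hat y+o(1),\qquad\hat y=\frac1n\sum_ia_i(w_i-\bar\tau_i)+o(1).\tag{10}$$
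In particular, $Q_n$ stays in a fixed compact set for large $n$.

**Step 2: a typical agent affects neither the budget nor her payment.** Fix $p$ of full support on $K$. Choose $i$ uniformly, and draw the other types independently from $p$. Let $q_k$ be the value of $Q_n$, and $\Lambda_k$ the law of $\tau_i$, when $i$ reports $k$.

The random *menu* $(q_k,\Lambda_k)_{k\in K}$ takes values in a compact metric space. For every continuous $G$, independence gives
$$\mathbb E\,\frac1n\sum_iG\big(u_i,Q_n,\mathrm{law}(\tau_i)\big)=\mathbb E\sum_kp_kG(k,q_k,\Lambda_k).\tag{11}$$
Every subsequential limit in distribution of the menu has three properties.

- Each type weakly prefers its own entry almost surely, because these constraints define a closed set.
- Each $\Lambda_k$ is almost surely a point mass, say at $\tau_k$. This follows from (9) and (11), since the gap between the arithmetic and geometric means is continuous and vanishes only at point masses.
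- The mean $\mathbb Eq_k$ does not depend on $k$. Indeed, before taking the limit, (11) gives $p_k\mathbb Eq_k=\mathbb E[\hat p_kQ_n]=p_k\mathbb EQ_n+o(1)$, where $\hat p_k$ is the empirical frequency of $k$.

We claim that all entries of a limit menu coincide almost surely. For poor types $k,l$, the slacks in their two mutual incentive constraints sum to $(a_k-a_l)\cdot(q_k-q_l)$. This sum has mean zero, so both slacks vanish. Every poor type is therefore indifferent among all poor entries.

In particular, for poor $l,l'$, the number $a_k\cdot(q_l-q_{l'})$ is the same for every poor $k$. The poor tastes affinely span $\mathbb R^m$, so $q_l=q_{l'}$. Indifference then gives $\tau_l=\tau_{l'}$. Call this common entry $(q,\tau)$.

Let $(q^*,\tau^*)$ be the rich entry. For the two wealth levels, put $\Delta_r=\ln(w_r-\tau)-\ln(w_r-\tau^*)$, $r=1,2$. The incentive constraints give
$$a^*\cdot(q^*-q)\ge\Delta_2,\qquad a_k\cdot(q^*-q)\le\Delta_1\quad\text{for every poor }k.$$
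By Cauchy's mean value theorem, $\Delta_1=\rho\Delta_2$ for some $\rho\in[1,R]$. Thus $(\rho a^*-a_k)\cdot(q^*-q)\ge0$ for every poor $k$.

As $\rho a^*$ is interior to the convex hull of the poor tastes, $q^*=q$. Then $\Delta_2\le0\le\Delta_1$, which forces $\tau^*=\tau$. This proves the claim.

**Step 3: the budget converges to $g(p)$.** Let $\bar a$ and $\overline{aw}$ be averages under $p$, and define
$$\Psi(q)=\overline{aw}-(\mathrm{Id}+\bar a\mathbf 1^\top)e^q,\qquad Z_n=\frac1n\sum_i(a_i-\bar a)\bar\tau_i.$$
By (10) and the law of large numbers, $Z_n-\Psi(Q_n)\to0$ in probability. Both terms are bounded. Using (11),
$$\mathbb E|\Psi(Q_n)|^2=\mathbb E\big[Z_n\cdot\Psi(Q_n)\big]+o(1)=\mathbb E\sum_kp_k\Big(\int\tau\,d\Lambda_k\Big)(a_k-\bar a)\cdot\Psi(q_k)+o(1).$$
The last sum is a continuous function of the menu. It vanishes when all entries coincide, because $\sum_kp_k(a_k-\bar a)=0$. By Step 2, its expectation tends to zero.

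Hence $\Psi(Q_n)\to0$ in probability. By Example 2.1, $Q_n\to\ln g(p)$ in probability, and boundedness gives (4). ∎

## 7 Concluding Remarks

With one public good and normal preferences, income effects can be handled at vanishing cost and without knowing any functional form. With several goods, the tax links the demands for different goods. Strategy-proofness requires these links to be symmetric, even in the limit. On the domains of Section 5, a common value of money is exactly what guarantees this symmetry.

**Future Directions.** Our lower bounds give a positive constant but do not determine the best achievable loss. Lottery VCG is truthful in expectation, and we have not characterized the domains on which a deterministic mechanism suffices for $m\ge2$. For $m=1$, it remains open what can be achieved without normality, when the Samuelson condition may have several isolated solutions.

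## A Missing Proofs

*Proof of Lemma 5.4.* Take profiles whose empirical distributions converge to $p$. Let $\Lambda$ be a subsequential weak limit of the laws of the budget, and let $x$ be its mean. Payments vanish, so along this subsequence the utilities of type-$k$ agents converge uniformly to $\int v_k\,d\Lambda$.

Vanishing loss therefore excludes any budget $y'$ and admissible side payments $P_k'$ satisfying
$$\sum_kp_kP_k'>0,\qquad u_k\big(y',t(y')+P_k'\big)>\int v_k\,d\Lambda\quad\text{for all }k\in K.\tag{12}$$
If $\Lambda$ is not a point mass, strict concavity gives (12) with $y'=x$ and a small common positive payment. So $\Lambda$ is the point mass at $x$.

Suppose $x\ne g(p)$. By Assumption 3, there is $d$ with $x+d\in Y$ and $S_p(x)\cdot d=2\zeta>0$. Put
$$y'=x+\epsilon d,\qquad P_k'=\epsilon\big(s_k(x)\cdot d-\zeta\big).$$
The average side payment is $\epsilon\zeta>0$. Type $k$'s utility has derivative $\lambda_k(x)\zeta>0$ at $\epsilon=0$. Thus (12) holds for small $\epsilon$, a contradiction.

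Hence $Q_n\to\theta(g(p))$ along every such sequence of profiles. The strong law of large numbers and bounded convergence give (4). ∎

*Proof of Corollary 5.9.* Assumptions 1 and 2 are immediate. For Assumption 3, write
$$S_\nu(y)_j=\theta_j'(y_j)\,G_j(t(y))-1,\qquad G_j(t)=\int\frac{a_j}{f'(t)}\,d\nu.$$
Each $G_j$ is positive and nonincreasing. The inequality in Assumption 3 has a solution for any continuous field on a compact convex set [10]. The face conditions make every solution an interior zero of $S_\nu$.

Let $y,y'$ be zeros with $t(y)\le t(y')$. If $y_j'>y_j$, then $S_\nu(y')_j<S_\nu(y)_j$, which is impossible. Thus $y'\le y$ coordinatewise, and so $y'=y$.

Finally, $J_\nu=-(\mathrm{diag}(d)+c\mathbf 1^\top)$, where $d_j=-\theta_j''G_j>0$ and $c_j=-\theta_j'G_j'\ge0$. Its determinant has absolute value $\big(1+\sum_jc_j/d_j\big)\prod_jd_j>0$.

Theorem 5.8 now applies with $\lambda_u(y)=f'(t(y))$. A common value of money means that the derivatives $f'$ are proportional on the interval $t(Y^*)$. ∎

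## B Heterogeneous Tax

Wagner and Meir also consider unequal tax weights. Suppose agents belong to finitely many observable groups $c$, with fixed rational population shares $\sigma_c>0$, and restrict $n$ to sizes that realize these shares. A member of group $c$ pays $\omega_ct(y)+P_i$. We assume $\omega_c>0$, $\sum_c\sigma_c\omega_c=1$ and $\omega_ct(Y)\subset\operatorname{int}T$.

Each group has its own domain, and a type carries its group label. Evaluate $v_u$ and $\lambda_u$ at the payment $\omega_ct(y)$, and keep $s_u=\nabla v_u/\lambda_u$. A population must give mass $\sigma_c$ to group $c$.

**Theorem B.1.** With these definitions, Theorem 5.8 holds under the same assumptions.

*Proof.* The loss is still the largest average side payment that leaves everyone as well off, since the weights average to one. The earlier proofs need three changes.

In Lemmas 5.2 and 5.4, $p$ ranges over a product of simplices, and each agent draws her type from the conditional distribution of her group. The cycle lies within one group $c$. The formula for $\partial_kF_n$ then sums over that group and gains the positive factor $1/\sigma_c$, so (6) is unchanged.

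In Lemma 5.5, take the mass moved to $u$ from an atom in the same group.

In Lemma 5.4, Definition 5.6 and inequality (8), replace each agent's tax $t(\cdot)$ by $\omega_ct(\cdot)$. ∎

Suppose group $c$ has additive utilities with a known disutility $f_c$ of payments. The condition of Theorem B.1 says that the marginal utilities $f_c'(\omega_ct)$ stay proportional across groups on $t(Y^*)$. This is Borch's rule for efficient risk sharing [5, 7], although the economy itself contains no risk.

For $f_c(\tau)=-\ln(w_c-\tau)$, the condition holds exactly when $\omega_c$ is proportional to $w_c$. Thus, with several goods, observable wealth and Assumptions 1–3, a proportional wealth tax is the only choice of weights that allows strategy-proof, asymptotically efficient budgeting with vanishing side payments.
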